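# Informative Sensing with Multiple Robots: Below the Logarithmic Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that monitor a lake or a river can visit only a small part of it before their batteries run out, so their paths should be chosen for the information they collect. Singh, Krause, Guestrin and Kaiser (2009) obtained a logarithmic approximation for this problem, in quasi-polynomial time and with paths that exceed the budget. The best polynomial-time ratio known today is $O(\log \ell)$, where $\ell$ is the number of measurements on an optimal path (Belgi & Nutov, 2026). We present *buffered-search*, a randomized algorithm that goes below this ratio. For $M$ locations and any $2\le b\le \ell$, it achieves ratio $O(\log \ell/\log b)$ in time $M^{O(b)}$, for any number of robots and without exceeding the budget. In the plane, with a budget worth $K$ measurements, the time drops to $M^{O(1)}K^{O(b)}$. This gives ratio $O(1+\log K/\log\log M)$ in polynomial time whenever $\log K\le(\log M)^{1-\varepsilon}$. We prove that no algorithm making polynomially many evaluations of the objective improves this last ratio by more than a constant factor.

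## 1. Introduction

Temperature, salinity and algal concentration can vary widely across a single body of water. Robotic boats can measure them anywhere, but each trip and each measurement uses energy. Measurements also overlap in what they reveal, so the value of a location depends on which other locations are visited. A planner must weigh both effects, for all robots together.

Singh, Krause, Guestrin and Kaiser (2009) formulated this task as *Multi-robot Informative Path Planning* (MIPP): choose one path of cost at most $B$ per robot so as to maximize a monotone submodular function of the visited locations. Their algorithm eSIP divides the plane into $N$ cells of width $L$. By their Theorem 5, it collects a $(1-1/e)/(1+\log N)$ fraction of the optimal information at cost at most
$$2(2\sqrt2B+4L)(1+\sqrt2L/C_{exp}),$$
where $C_{exp}$ is the cost of a measurement. Its running time is quasi-polynomial, like that of the *recursive-greedy* algorithm of Chekuri and Pál (2005) on which it builds.

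Belgi and Nutov (2026) recently obtained ratio $O(\log\ell)$ in polynomial time and within the budget. Smaller ratios have required much more time. Splitting a path into $b$ pieces per level gives ratio $O(\log_b\ell)$, but the depth of the recursion then appears in the exponent of the running time.

In this paper, we remove the depth from the exponent for every $b$. Table 1 compares the results.

| Algorithm | Ratio | Budget | Time |
|---|---|---|---|
| Singh et al. (2009), plane | $O(\log N)$ | exceeded | $M^{O(1)}(NB)^{O(\log N)}$ |
| Chekuri and Pál (2005) | $O(\log_b\ell)$ | met | $M^{O(b\log_b\ell)}$ |
| Belgi and Nutov (2026) | $O(\log\ell)$ | met | $M^{O(1)}$ |
| **Theorem 7** | $O(\log_b\ell)$ | met | $M^{O(b)}$ |
| **Theorem 8**, plane | $O(\log_b\ell)$ | met | $M^{O(1)}K^{O(b)}$ |

Table 1: Guarantees for $2\le b\le\ell$ and $K=B/C_{exp}$. Dependence on the number of robots and on the encoding of numbers is omitted.

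Three consequences stand out:

- For every fixed $\varepsilon>0$, ratio $2+\varepsilon\log\ell$ is achievable in polynomial time.
- Ratio $O(\log\ell/\log\log\ell)$ is achievable in time $M^{O(\log^\varepsilon\ell)}$, where earlier methods need $M^{O(\log^{1+\varepsilon}\ell)}$.
- In the planar setting of Singh et al., polynomial time gives a sublogarithmic ratio whenever $K=M^{o(1)}$. For $\log K\le(\log M)^{1-\varepsilon}$, the ratio is optimal up to a constant (Theorem 10).

Our algorithm maintains a collection of partial paths, each divided into buffers of increasing age. It occasionally replaces the contents of a buffer by a position in a greedy cover. We show that the positions for all buffers together take few bits at any one moment. Replacing at random moments makes the recorded positions short as well, and this limits the number of partial paths.

Section 2 defines the problem, and Section 3 expresses it as a search over words. Section 4 presents *buffered-search*. Section 5 derives the guarantees for MIPP, and Section 6 gives the lower bound. Sections 7 and 8 discuss related work and open questions. All proofs are in the Appendix.

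## 2. The Multi-robot Informative Path Planning Problem

Let $\mathcal V$ be a set of $M\ge2$ locations, with sensing costs $C(v)\ge0$ and traveling costs $C(v,v')\ge0$. Traveling costs need not be symmetric. A path $\mathcal P=(s=v_1,\dots,v_q=t)$, which may repeat locations, has cost
$$C(\mathcal P)=\sum_{i=2}^{q-1}C(v_i)+\sum_{i=2}^{q}C(v_{i-1},v_i).$$
It is *feasible* if $C(\mathcal P)\le B$. Its *measurements* are the distinct locations among $v_2,\dots,v_{q-1}$.

Given endpoints $s_i,t_i$ for $k$ robots, we seek feasible paths maximizing $\mathrm I(\mathcal P_1\cup\dots\cup\mathcal P_k)$. We assume that every robot has a feasible path.

In the *planar setting*, $\mathcal V\subset\mathbb R^2$, traveling costs are Euclidean distances, and every sensing cost equals $C_{exp}>0$. We put $K=\max\{2,B/C_{exp}\}$, so a feasible path has at most $K$ measurements.

### 2.1 Quantifying Informativeness

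As in Singh et al. (2009), the sensing quality $\mathrm I$ is any monotone submodular function with $\mathrm I(\emptyset)=0$. We access it through a value oracle and write $\mathrm I_{\mathcal A}(\mathcal P)=\mathrm I(\mathcal A\cup\mathcal P)-\mathrm I(\mathcal A)$. Arithmetic on costs and oracle values takes unit time. Logarithms are binary unless a base is shown.

### 2.2 Sequential Allocation

Planning the robots one after another adds only one to the ratio. We use Theorem 1 of Singh et al. in the following form.

**Lemma 1.** *Let $\mathcal A_i=\mathcal P_1\cup\dots\cup\mathcal P_i$. If $\mathrm I_{\mathcal A_{i-1}}(\mathcal P_i)\ge \mathrm I_{\mathcal A_{i-1}}(\mathcal P_i^*)/\eta$ for every $i$, then $\mathrm I(\mathcal A_k)\ge \mathrm I(\bigcup_i\mathcal P_i^*)/(1+\eta)$.*

## 3. Path Planning as a Search over Words

We now consider one robot. This section adapts the reduction of Belgi and Nutov (2026), whose treatment of the budget follows Rohwedder (2026). We add cells, in the spirit of the spatial decomposition of Singh et al.

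### 3.1 Respecting the Budget

The endpoints are observed for free, so it suffices to approximate $f=\mathrm I_{\{s,t\}}$. From now on, regard $s$ and $t$ as two extra points with no sensing cost, with no arc entering $s$ and none leaving $t$. Let $d$ be the shortest-path distance for arc lengths $C(x,y)+C(y)$.

A sequence from $s$ to $t$ expands to a path that contains it and whose cost is its $d$-length. Conversely, any subsequence of a path that keeps both endpoints has $d$-length at most the cost of the path.

The *slack* of $v\in\mathcal V$ is $B-d(s,v)-d(v,t)$. For $\sigma\ge0$, let $\mathcal V_\sigma$ be the set of locations with slack at least $\sigma$. Put
$$e(x,y)=d(s,x)+d(x,y)-d(s,y).$$
Then $e\ge0$, $e(s,y)=e(y,y)=0$, and $e$ satisfies the triangle inequality. The *excess* of a sequence is the sum of $e$ over its consecutive pairs. The *reversed instance* swaps $s$ with $t$ and $C(x,y)$ with $C(y,x)$.

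**Lemma 2.**

(a) *Let $\mathcal P^*$ be feasible, with at most $\ell$ measurements and $f(\mathcal P^*)>0$. In the given or the reversed instance, there are a slack value $\sigma\ge0$ and a sequence $O$ of at most $\ell$ distinct locations of $\mathcal V_\sigma$, such that $O$ has excess at most $\sigma$ and $f(O)\ge f(\mathcal P^*)/2$.*

(b) *Given a sequence in $\mathcal V_\sigma$ of excess at most $6\sigma$, we can compute at most six feasible paths that together contain it.*

### 3.2 Cells and Legal Words

Fix $\sigma\ge0$, an integer $n\ge2$ and a unit of information $u>0$. Let $\delta=\sigma/n$, and partition $\mathcal V_\sigma$ into *cells*. The partition is *fine* if $e(x,y)\le4\delta$ whenever $x$ and $y$ share a cell. The partition into singletons is always fine.

A *letter* is a pair $(Z,c)$, where $Z$ is a cell and $c\in\{0,\dots,6n\}$ is a counter. We define *legal words* recursively. A legal word $w$ determines one location per letter, and $P_a$ denotes the set of its first $a$ locations.

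The empty word is legal, with last location $s$ and counter $0$. Suppose $w$ is legal, with $|w|<n$, last location $x$ and counter $c$. Then $w$ followed by $(Z,c')$ is legal if $c'\ge c$ and some $y\in Z$ satisfies
$$e(x,y)\le(c'-c)\delta\qquad\text{and}\qquad f(P_{|w|}\cup\{y\})\ge(|w|+1)u. \tag{1}$$
The first such $y$, in a fixed order, is the next location. Locations may repeat.

A legal word of length $n$ thus gives a sequence of value at least $nu$ and excess at most $6\sigma$. To measure what a set $Y$ can still contribute, we use the residual of Belgi and Nutov,
$$R_w(Y)=\min_{0\le a\le|w|}\big[f(Y\cup P_a)-au\big].$$
It equals $f(Y)$ for the empty word, and $R_w(\emptyset)=0$ for every legal $w$.

**Lemma 3.** *Let $w$ and $w'$ be legal.*

(a) *If $w'$ arises from $w$ by deleting a suffix and appending $q$ letters, then $R_{w'}(Y)\ge R_w(Y)-qu$.*

(b) *If $f(P_{|w|}\cup\{y\})<(|w|+1)u$, then $R_w(Y\cup\{y\})\le R_w(Y)+u$.*

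## 4. The Buffered-search Algorithm

There are too many legal words to store. As in Hajiaghayi and Yun (2026) and Belgi and Nutov (2026), we let one word stand in for others with the same length and last letter. By Lemma 3(a), the price of such an exchange is the length of the suffix that is rewritten. Our goal is to rewrite only $O(n\log_b n)$ letters while storing few words.

The algorithm applies to any prefix-closed family of legal words of length at most $n$ over an alphabet $\{1,\dots,m\}$. Let $2\le b\le n$ be an integer, and put
$$h=\lceil\log_b n\rceil,\qquad p_j=\tfrac12 b^{-j}\quad(0\le j<h).$$
Note that $\sum_jp_j\le1$.

### 4.1 Structure of the Search

A *record* consists of a legal word divided into *buffers*, $w=w_hw_{h-1}\cdots w_0$, together with *names* $\alpha_h,\dots,\alpha_0$. Each name is a finite sequence of positive integers. Buffers and names may be empty.

Let $\|r\|$ be the number of binary digits of an integer $r$, and let $\|\alpha_j\|$ be the total number of digits in $\alpha_j$. We need three more terms:

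- The *size* of a record is $\sum_j\|\alpha_j\|$.
- Its *type* consists of $|w|$, the last letter of $w$, and the numbers $\|\alpha_h\|,\dots,\|\alpha_0\|$.
- A *$j$-group* is a maximal set of current records that agree on $\alpha_h,\dots,\alpha_j$.

Only records of size at most $\Lambda$ are extended, where
$$A=2\lceil\log(mn)\rceil+2(h+1)\lceil\log(8b)\rceil+4h,\qquad \Lambda=16\,(2\|m\|+bA).$$
Since $b\le n$, we have $\Lambda=O(b\log(mn))$.

> **Algorithm 1: buffered-search.** Start with one record whose buffers and names are empty. Perform $2n$ rounds as follows.
>
> 1. **Extend.** Replace each record of size at most $\Lambda$ by one record for each letter $z$ such that $wz$ is legal, appending $z$ to both $w_0$ and $\alpha_0$. Larger records *wait* unchanged. Save any word of length $n$.
> 2. **Rank.** Compute the orderings and ranks $r_G$ of Section 4.2.
> 3. **Draw.** Choose level $j\in\{0,\dots,h-1\}$ with probability $p_j$, independently of the past. With the remaining probability, end the round.
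> 4. **Exchange.** For each $(j+1)$-group $G$ and each type $\tau$ occurring in $G$, keep one record of type $\tau$ from the $j$-group in position $r_G(\tau)$. Delete all other records.
> 5. **Flush.** In each kept record, append $w_j$ to $w_{j+1}$ and append the single integer $r_G(\tau)$ to $\alpha_{j+1}$. Then empty $w_j$ and $\alpha_j$.

### 4.2 Greedy Ranking

Give a type $\tau$ with name sizes $\lambda_h,\dots,\lambda_0$ the weight
$$\mu(\tau)=\frac1{mn}\prod_{j=0}^h\frac1{8b}\Big(1-\frac1{8b}\Big)^{\lambda_j}.$$
All words are nonempty in Step 2, so the weights of the possible types sum to at most one.

Each group $G$ receives its own weights $\mu_G$ on the types occurring in it. For $h$-groups, $\mu_G=\mu$. We then work downwards. Given a $(j+1)$-group $G$, order its $j$-groups greedily: the next one maximizes the $\mu_G$-weight of the types that occur in it and in no earlier one. The *rank* $r_G(\tau)$ is the position of the first $j$-group containing type $\tau$. For each $j$-group $G'\subseteq G$, put
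$$\mu_{G'}(\tau)=\tfrac12\big\lfloor\sqrt{r_G(\tau)}\big\rfloor\,\mu_G(\tau). \tag{2}$$

A type that is covered late at one level therefore gains priority at the levels below. This prevents its ranks from being large at many levels at once.

**Lemma 4.** *Consider a record of size $\lambda$ in Step 2, and let $r_j$ be the rank of its type in its $(j+1)$-group. Then*
$$\sum_{j=0}^{h-1}\|r_j\|\le A+\frac{\lambda}{2b}.$$

### 4.3 Running Time

**Proposition 5.** *Records that agree on $\alpha_h,\dots,\alpha_j$ also agree on $w_h,\dots,w_j$. For every outcome of the draws, Algorithm 1 uses $(mn)^{O(b)}$ operations and legality tests.*

### 4.4 Algorithmic Guarantees

For the analysis, we place a token, the *follower*, on the initial record. It moves as follows:

- When its record is extended, the follower either picks a legal letter and moves to the corresponding record, or stops for good. This decision may depend on everything that has happened so far.
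- When its record waits, the follower waits.
- In Step 4, it moves to the record kept for its group and type.

By Proposition 5, an exchange at level $j$ preserves the prefix $w_h\cdots w_{j+1}$. We say that it *rewrites* the letters of the new suffix $w_j\cdots w_0$.

Lemma 4 bounds the ranks at a single moment, whereas names contain ranks recorded at different moments. Under a fixed schedule, each level might be flushed just when its own rank is large. The random draw rules this out on average.

**Lemma 6.** *For every follower, with probability at least $1/2$, it waits in at most $n$ rounds and its exchanges rewrite at most $16hn$ letters in total.*

## 5. Solving the MIPP Problem

> **Algorithm 2: single-robot planning.**
>
> 1. Take as candidates a cheapest path and, for each $v\in\mathcal V_0$, a cheapest path measuring at $v$. Let $F=\max_{v\in\mathcal V_0}f(\{v\})$. If $\mathcal V_0$ is empty or $F=0$, go to Step 3.
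> 2. Try both orientations, every nonnegative slack value $\sigma$, every $n\in\{2,\dots,M\}$, and every $W=2^iF$ with integer $0\le i\le\log n$. Put $h=\lceil\log_bn\rceil$ and $u=W/(18hn)$. Run Algorithm 1 with singleton cells and parameter $\min\{b,n\}$. If it saves a word, add the paths from Lemma 2(b) as candidates.
> 3. Return the best candidate.

For several robots we use sequential allocation, keeping the best of $\lceil\log(2k)\rceil$ independent runs for each robot.

**Theorem 7.** *For every integer $b\ge2$, this algorithm returns feasible paths in time $k\log(2k)\,M^{O(b)}$. Let $\mathcal P_1^*,\dots,\mathcal P_k^*$ be any feasible paths with at most $\ell$ measurements each, where $\ell\ge2$. With probability at least $1/2$,*
$$\mathrm I\Big(\bigcup_i\mathcal P_i\Big)\ \ge\ \frac{\mathrm I\big(\bigcup_i\mathcal P_i^*\big)}{1+432\lceil\log_b\ell\rceil}.$$

The algorithm does not need to know $\ell$. Repeating it reduces the failure probability exponentially.

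### 5.1 Spatial Decomposition

In the planar setting, we restrict $n$ to at most $K$ and take the cells from a square grid of width $C_{exp}/4$. Unlike in eSIP, travel within a cell is still charged, through condition (1). The cells therefore cause no budget overshoot.

**Theorem 8.** *In the planar setting, the guarantee of Theorem 7 holds with running time $k\log(2k)\,M^{O(1)}K^{O(b)}$, where the exponent of $M$ is an absolute constant.*

### 5.2 Choosing the Trade-off

**Corollary 9.** *Fix $0<\varepsilon<1$. Randomized algorithms achieve the following ratios for MIPP without exceeding the budget.*

(a) *Ratio $2+\varepsilon\log\ell$ in polynomial time.*

(b) *Given $\ell\ge4$, ratio $O(\log\ell/\log\log\ell)$ in time $k\log(2k)\,M^{O(\log^\varepsilon\ell)}$.*

(c) *In the planar setting with $K\le M$, ratio*
$$O\Big(1+\frac{\log\ell}{\log(2\log M/\log K)}\Big)$$
*in polynomial time. If $\log K\le(\log M)^{1-\varepsilon}$, this is $O(1+\log K/\log\log M)$.*

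## 6. A Matching Lower Bound

The next result needs no complexity assumption. It concerns general monotone submodular objectives given by an oracle.

**Theorem 10.** *There is a constant $c$ with the following property. Let $4\le K\le M$ and $Q\ge K$ be integers. For every randomized algorithm that makes at most $Q$ oracle queries and returns a feasible path, there is a planar single-robot instance with $M$ locations and $B/C_{exp}=K$ on which, with probability at least $3/4$, it collects at most a fraction*
$$c\,\frac{\log\log Q}{\log K}$$
*of the optimal information.*

Taking $Q=M^{O(1)}$ shows that the best polynomial-time ratio in the plane is
$$\Theta\Big(1+\frac{\log K}{\log\log M}\Big)\qquad\text{whenever }\log K\le(\log M)^{1-\varepsilon}.$$
Taking $M=K$ and $Q=K^{O(b)}$ shows that the ratio $O(\log K/\log b)$ is optimal for its running time whenever $\log^\varepsilon K\le b\le K$.

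## 7. Related Work

### 7.1 Submodular Orienteering

Single-robot planning is known as submodular orienteering. Chekuri and Pál (2005) gave *recursive-greedy* and its variant with larger arity. Ghuge and Nagarajan (2020) obtained ratio $O(\log\ell/\log\log\ell)$ for the directed tree version in quasi-polynomial time.

In polynomial time, the ratio for directed graphs fell from $O(M^\varepsilon)$ (Rohwedder & Zenklusen, 2026) to $2^{O(\sqrt{\log M\log\log M})}$ (Rohwedder, 2026), and then to $O(\log\ell)$ (Belgi & Nutov, 2026). The last paper is the closest to ours, and Lemmas 2 and 3 restate its arguments. Its deterministic search rewrites $O(n\log n)$ letters. Section 4 replaces that search with one that rewrites $O(n\log_bn)$.

### 7.2 Exchanges and Short Descriptions

Exchanging histories at the price of a suffix is due to Hajiaghayi and Yun (2026). They, and Chen and Zhu (2026), also describe undirected tours using numbers of bits that telescope across scales. Zhao and Xiao (2026) order choices greedily and pay for the digits of a position, in their work on time windows.

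Our buffers are a randomized relative of the logarithmic method of Bentley and Saxe (1980). Our use of random draws is a discrete form of the principle that Poisson arrivals see time averages (Wolff, 1982). The new ingredients are the reweighted ranking (2) and its combination with random flushing and waiting.

### 7.3 Hardness of Approximation

Chekuri, Rohwedder, Singer, Vondrák and Zenklusen (2026) rule out ratio $o(\log M/\log\log M)$ for submodular orienteering in quasi-polynomial time, under complexity assumptions. They build on Halperin and Krauthgamer (2003) and Grandoni, Laekhanukit and Li (2019).

Theorem 10 places a tree of the Halperin–Krauthgamer kind in the plane. It hides the optimum with the smoothing technique of Feige, Mirrokni and Vondrák (2011) and Mirrokni, Schapira and Vondrák (2008).

## 8. Conclusions and Future Work

We obtained ratio $O(\log_b\ell)$ for multi-robot informative path planning in time $M^{O(b)}$, within the budget. In the plane, this determines the best polynomial-time ratio up to a constant whenever $\log K\le(\log M)^{1-\varepsilon}$.

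For general costs, or for $K=M^{\Omega(1)}$, our polynomial-time gain is an arbitrarily large constant factor. We do not obtain $o(\log\ell)$ with a fixed polynomial running time in those cases. The constants are large, and we have not evaluated the algorithm experimentally. Derandomizing it and reducing the exponent are natural next steps.

## APPENDIX

*Proof of Lemma 1.* By monotonicity and submodularity,
$$\eta\,\mathrm I(\mathcal A_k)\ge\sum_i\mathrm I_{\mathcal A_{i-1}}(\mathcal P_i^*)\ge\sum_i\mathrm I_{\mathcal A_k}(\mathcal P_i^*)\ge\mathrm I\Big(\bigcup_i\mathcal P_i^*\Big)-\mathrm I(\mathcal A_k).\qquad\square$$

*Proof of Lemma 2.* (a) Choose one occurrence of each measurement of $\mathcal P^*$, and list them in path order as $o_1,\dots,o_q$. Let $o_p$ have the least slack $\sigma$. Feasibility gives $\sigma\ge0$.

By subadditivity, one of $(o_1,\dots,o_p)$ and $(o_p,\dots,o_q)$ has value at least $f(\mathcal P^*)/2$. The slack of $v$ is $B$ minus the least cost of a path measuring at $v$, so reversal preserves slacks. We may therefore assume that the first part has this value, and we call it $O$. Its excess telescopes to
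$$d(s,o_1)+\sum_{i<p}d(o_i,o_{i+1})-d(s,o_p)\le B-d(o_p,t)-d(s,o_p)=\sigma.$$

(b) Cut the sequence from left to right into maximal pieces of excess at most $\sigma$. Each piece but the last, together with the link that follows it, has excess greater than $\sigma$. Hence there are at most six pieces.

If a piece ends at $y$, adding $s$ and $t$ gives a sequence of $d$-length at most $d(s,y)+\sigma+d(y,t)$. This is at most $B$ because $y\in\mathcal V_\sigma$. $\square$

*Proof of Lemma 3.* (a) Deleting a suffix removes terms from the minimum. Appending a letter adds one term, which by monotonicity is at least the previous last term minus $u$.

(b) Let $a$ attain the minimum in $R_w(Y)$, and put $q=|w|$. Both $Y\cup P_a$ and $P_q\cup\{y\}$ contain $P_a$, and legality gives $f(P_a)\ge au$. Therefore
$$f(Y\cup\{y\}\cup P_q)\le f(Y\cup P_a)+f(P_q\cup\{y\})-f(P_a)\le R_w(Y)+(q+1)u.$$
Subtracting $qu$ proves the claim. $\square$

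*Proof of Lemma 4.* We first show, by downward induction, that the types in any group $G$ have total $\mu_G$-weight at most one. This holds for $h$-groups. Suppose it holds for a $(j+1)$-group $G$, and let $G'\subseteq G$ be a $j$-group.

The successive gains of the greedy ordering are nonincreasing and sum to at most one, so the $r$-th gain is at most $1/r$. The types of $G'$ with rank at least $r$ are exactly its types not covered before step $r$. By the greedy choice, their $\mu_G$-weight is at most $1/r$. Summing over the types of $G'$,
$$\sum_{\tau}\mu_G(\tau)\sqrt{r_G(\tau)}\le\sum_{r\ge1}\frac{\sqrt r-\sqrt{r-1}}{r}\le1+\int_1^\infty\frac{dx}{2x^{3/2}}=2.$$
By (2), the claim holds for $G'$.

Now apply the claim to the $0$-group of the given record, whose type is $\tau$:
$$\mu(\tau)\prod_{j<h}\tfrac12\lfloor\sqrt{r_j}\rfloor\le1.$$
Since $r\ge2^{\|r\|-1}$, we have $\lfloor\sqrt r\rfloor\ge2^{\lfloor(\|r\|-1)/2\rfloor}\ge2^{\|r\|/2-1}$. It follows that
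$$\sum_{j<h}\|r_j\|\le2\log(1/\mu(\tau))+4h.$$
Finally, $-\log(1-x)\le2x$ for $0\le x\le1/2$, so
$$\log(1/\mu(\tau))\le\log(mn)+(h+1)\log(8b)+\frac{\lambda}{4b}.$$
Combining the last two inequalities proves the lemma. $\square$

*Proof of Proposition 5.* The first claim holds initially. Extension preserves it because only level $0$ changes and $\alpha_0=w_0$ at all times. Deleting records also preserves it.

Consider a flush at level $j$, and two kept records that agree on the new names $\alpha_h,\dots,\alpha_i$. If $i>j+1$, these names and their buffers have not changed.

Otherwise, the two records agree on the old $\alpha_h,\dots,\alpha_{j+1}$ and on the appended rank $r$. Both were thus taken from the $r$-th $j$-group of the same $(j+1)$-group, so they also agree on the old $\alpha_j$. Their old names, and hence their old buffers, agree at all levels from $h$ down to $\min\{i,j\}$. Their new buffers $w_h,\dots,w_i$ therefore agree.

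In particular, the names determine the record. Names of total size at most $\Lambda$ can be written as a string of length at most $\Lambda+h$ over four symbols: $0$, $1$, a leading $1$, and a separator between names. So fewer than $4^{\Lambda+h+1}$ records are extended in any round.

No other step increases the number of records. There are consequently never more than $1+2nm\,4^{\Lambda+h+1}=(mn)^{O(b)}$ of them. The names of a record have at most $4n$ entries in total, each bounded by this number. All steps, including exact arithmetic on the weights, take time polynomial in this bound. $\square$

*Proof of Lemma 6.* All quantities indexed by a round $i$ are evaluated just before its draw. They are determined by the earlier draws.

**Waiting.** Let $\lambda_{j,i}$ be the size of the follower's name $\alpha_j$, and let $\rho_{j,i}=\|r_j\|$ for its ranks. Set both to zero once the follower has stopped. Put $p_h=0$.

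An exchange preserves the follower's type, and hence all its name sizes. A flush at level $j$ then empties $\alpha_j$ and adds exactly $\rho_{j,i}$ digits to $\alpha_{j+1}$. Since the draw is independent of the past,
$$\mathbb E\lambda_{0,i+1}\le(1-p_0)\,\mathbb E\lambda_{0,i}+\|m\|,$$
$$\mathbb E\lambda_{j,i+1}\le(1-p_j)\,\mathbb E\lambda_{j,i}+p_{j-1}\,\mathbb E\rho_{j-1,i}\qquad(1\le j\le h).$$
Initially, $\lambda_{0,1}\le\|m\|$ and $\lambda_{j,1}=0$ for $j\ge1$. The first recurrence gives $\mathbb E\lambda_{0,i}\le2\|m\|$. Unrolling the second and summing over the $2n$ rounds gives
$$\sum_i\mathbb E\lambda_{j,i}\le p_{j-1}\Big(\sum_{a=0}^{2n-1}(1-p_j)^a\Big)\sum_i\mathbb E\rho_{j-1,i}\le b\sum_i\mathbb E\rho_{j-1,i}.$$
For $j<h$, the last step uses $p_{j-1}/p_j=b$. For $j=h$, it uses $2np_{h-1}=n/b^{h-1}\le b$.

Let $S=\sum_i\sum_j\mathbb E\lambda_{j,i}$, which is finite. Summing over $j$ and applying Lemma 4 in each round,$$S\le4n\|m\|+b\Big(2nA+\frac S{2b}\Big).$$
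Thus $S\le4n(2\|m\|+bA)=n\Lambda/4$.

In a round where the follower waits, its size exceeds $\Lambda$. The expected number of such rounds is therefore at most $n/4$. By Markov's inequality, there are more than $n$ of them with probability at most $1/4$.

**Rewriting.** Keep counters $a_0,\dots,a_h$, initially zero. Add one to $a_0$ in every Step 1. At a flush of level $j$, add $a_j$ to $a_{j+1}$ and reset $a_j$ to zero. Every record satisfies $|w_j|\le a_j$.

We claim that $\mathbb Ea_{j,i}\le1/p_j$ for $j<h$. This holds in round $1$. It follows by induction on $i$ from
$$\mathbb Ea_{0,i+1}=(1-p_0)\mathbb Ea_{0,i}+1,\qquad \mathbb Ea_{j,i+1}=(1-p_j)\mathbb Ea_{j,i}+p_{j-1}\mathbb Ea_{j-1,i}.$$
The expected number of letters rewritten in one round is consequently at most
$$\sum_{j<h}p_j\sum_{j'\le j}\frac1{p_{j'}}\le h\,\frac b{b-1}\le2h.$$
The total has expectation at most $4hn$, so it exceeds $16hn$ with probability at most $1/4$. A union bound completes the proof. $\square$

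*Proof of Theorem 7.* All candidates are feasible by Lemma 2(b). There are polynomially many trials, each with $m\le M(6M+1)$, so Proposition 5 gives the running time. Replacing $b$ by $\min\{b,n\}$ does not change $h$.

We prove the single-robot guarantee for any fine partition into cells. Fix a feasible $\mathcal P^*$ with at most $\ell$ measurements and $f(\mathcal P^*)>0$. Take the orientation, $\sigma$ and $O=(o_1,\dots,o_n)$ from Lemma 2(a).

If $f(O)\le F$, Step 1 of Algorithm 2 already finds value at least $f(\mathcal P^*)/2$. Otherwise $n\ge2$ and $F<f(O)\le nF$, so some trial has
$$W<f(O)\le2W.$$
Consider this trial.

**The follower.** It keeps a pointer $p$, initially $1$. When its record, with word $w$, is extended, it acts as follows:

1. If $|w|=n$, it stops.
2. Otherwise, it increases $p$ while $p\le n$ and $f(P_{|w|}\cup\{o_p\})<(|w|+1)u$.
3. If $p>n$, it *fails* and stops.
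4. Otherwise, it picks the letter $(Z,c')$, where $Z$ is the cell of $o_p$ and $c'\ge c$ is the least integer with $e(x,o_p)\le(c'-c)\delta$. Here $x$ and $c$ are the last location and counter of $w$.

In the last case we call $o_p$ the *target*. It satisfies (1), so the letter is legal provided that $c'$ exists and is at most $6n$.

To check this, recall that exchanges preserve the length and last letter of the word. The follower therefore appends at most $n$ times, and its counter changes only when it appends. The first increase is zero because $e(s,o_p)=0$. Later, $x$ lies in the cell of the previous target $o$. The next target $o'$ then satisfies
$$e(x,o')\le4\delta+e(o,o').$$
Targets advance along $O$, so the terms $e(o,o')$ sum to at most $\sigma=n\delta$. If $\delta=0$, every increase is zero. If $\delta>0$, each increase is at most $5+e(o,o')/\delta$, and the total is at most $6n$.

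**The follower does not fail.** Assume the event of Lemma 6, and track the potential $R_w(\{o_p,\dots,o_n\})$. It starts at $f(O)$ and would equal $0$ upon failure.

By Lemma 3, it drops by at most $u$ per pointer increase, per appended letter and per rewritten letter. Failure would therefore imply
$$f(O)\le(n+n+16hn)u\le18hnu=W,$$
a contradiction.

So the follower either stops at length $n$ or never stops. If it never stops, it appends in at least $n$ of the $2n$ rounds. In both cases, a word of length $n$ is saved.

The best of the at most six resulting paths has value at least
$$\frac{nu}6=\frac W{108h}\ge\frac{f(O)}{216h}\ge\frac{f(\mathcal P^*)}{432\lceil\log_b\ell\rceil}.$$
Adding back the value of the endpoints preserves this ratio.

**Several robots.** Condition on the paths of the first $i-1$ robots, and apply the above to $\mathrm I_{\mathcal A_{i-1}}$ and $\mathcal P_i^*$. The probability that all $\lceil\log(2k)\rceil$ runs fall short is at most $1/(2k)$. A union bound and Lemma 1 finish the proof. $\square$

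*Proof of Theorem 8.* In the planar setting, distinct $x,y\in\mathcal V$ satisfy
$$e(x,y)=C_{exp}+|s-x|+|x-y|-|s-y|.$$
Hence $C_{exp}\le e(x,y)\le C_{exp}+2|x-y|$.

In the trial analyzed above, $O$ has $2\le n\le K$ distinct locations and excess at most $\sigma$. Thus $\sigma\ge(n-1)C_{exp}$, and $\delta\ge C_{exp}/2$. Two locations in one grid cell are within distance $C_{exp}/2$, so they have $e(x,y)\le2C_{exp}\le4\delta$. The partition is fine, and the proof of Theorem 7 applies. Feasibility in the other trials does not depend on fineness.

Every location of $\mathcal V_\sigma$ lies within distance $B$ of $s$. There are therefore $O(K^2)$ nonempty cells, and $m=O(K^3)$. The number of trials and the cost of a legality test are $M^{O(1)}$. Proposition 5 gives the running time. $\square$

*Proof of Corollary 9.* (a) Take $b=\lceil2^{864/\varepsilon}\rceil$, and also try every sequence of at most $b$ locations for each robot. For $\ell\le b$, this gives single-robot ratio $1$. For $\ell>b$, the ratio is at most $864\log_b\ell\le\varepsilon\log\ell$. Apply Lemma 1.

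(b) Take $b=1+\lceil\log^\varepsilon\ell\rceil$ in Theorem 7.

(c) Take $b=2\lceil\log M/\log K\rceil$ in Theorem 8, so that $K^{O(b)}=M^{O(1)}$. For the last statement, use $\ell\le K$ and $\log b\ge\varepsilon\log\log M$. $\square$

*Proof of Theorem 10.* Put
$$q=100\lceil\log Q\rceil^4,\qquad H=\Big\lfloor\frac{\log K}{2\log q}\Big\rfloor.$$
If $H=0$, the claim is trivial for large enough $c$. Otherwise, it suffices to prove the bound $176/H$ on the fraction collected.

**Locations.** Take a complete $2q$-ary tree of depth $H$. Choose distinct points $g_1=0,g_2,\dots,g_{2q}$ along a snake through the grid $\{0,\dots,\lceil\sqrt{2q}\rceil-1\}^2$. Consecutive points are at distance $1$, and any two are within distance $2\sqrt q$.

Let $\Delta_j=q^{H-j}$. Place the node $(i_1,\dots,i_j)$ at $\sum_{r\le j}\Delta_rg_{i_r}$. Two leaves whose ancestors first differ at depth $j$ are at distance at least
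$$\Delta_j\Big(1-\frac{2\sqrt q}{q-1}\Big)\ge\frac{\Delta_j}2. \tag{3}$$

The locations are the $(2q)^H\le K$ leaves, padded to $M$ with worthless locations that are out of reach. Let $s=t$ be the leaf at the origin. Put $B=5Hq^H\le K$ and $C_{exp}=B/K\le1$.

**Objective.** Divide the children of each internal node into $q$ pairs. Mark one child of each pair, uniformly and independently. With $\gamma=1/H$, define on $[0,1]^2$
$$\varphi(a,z)=(a+z)-\tfrac14(a+z)^2+\tfrac14\max\{|a-z|-\gamma,0\}^2.$$
For a set $X$ of locations, let $y_v(X)=\mathbf 1[v\in X]$ at a leaf $v$. At an internal node, let $y_v=\varphi(a_v,z_v)$, where $a_v$ and $z_v$ are the averages of $y$ over its marked and its unmarked children. Set $\mathrm I=y_{\rm root}$.

Define $y^0$ and $\mathrm I^0$ in the same way, omitting the last term of $\varphi$. They do not depend on the marks.

Both functions are valid objectives. Indeed,
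$$\partial_a\varphi=1-\tfrac12(a+z)+\tfrac12\chi(a-z),\qquad \chi(x)=\operatorname{sign}(x)\max\{|x|-\gamma,0\},$$
and $\chi$ is nondecreasing and $1$-Lipschitz. Thus $\partial_a\varphi$ is nonincreasing in both variables. It vanishes at $(1,1)$, so it is nonnegative. The same holds for $\partial_z\varphi$ by symmetry. Also, $\varphi(0,0)=0$ and $\varphi(1,1)=1$.

Suppose inductively that $a_v$ and $z_v$ are monotone submodular with values in $[0,1]$. Adding a location to a larger set moves $(a_v,z_v)$ by a smaller increment, starting from a larger point. Integrating the gradient shows that $\varphi$ gains no more. Hence $y_v$ is monotone submodular with values in $[0,1]$. The argument with $\chi=0$ covers $y^0$.

**The optimum is at least $1/2$.** Consider the subtree reached from the root through marked children, and let $X^*$ be its $q^H$ leaves. For each of its internal nodes, take the snake through that node's children. These snakes form a connected network containing $s$ and $X^*$, of length at most
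$$\sum_{j=1}^Hq^{j-1}\cdot2q\,\Delta_j=2Hq^H.$$
Doubling and shortcutting gives a path through $X^*$ of cost at most $4Hq^H+q^H\le B$. Since $\varphi(a,0)\ge a-\gamma/2$, we have $\mathrm I(X^*)\ge1-H\gamma/2=1/2$.

**Every feasible path has $\mathrm I^0\le88/H$.** Let $N_j$ be the number of depth-$j$ nodes with a leaf on the path, and put $\nu_j=N_j/q^j$.

At least $N_j-1$ consecutive pairs on the path have different depth-$j$ ancestors. By (3), a pair first differing at depth $j$ is at distance at least $\frac14\sum_{r\ge j}\Delta_r$. Therefore $\sum_j(N_j-1)\Delta_j\le4B$, which gives
$$\sum_{j=0}^{H-1}\nu_j\le20H+2\le22H.$$

Let $Y_j=q^{-j}\sum_{v\text{ at depth }j}y_v^0$, which is positive. We have $x-x^2/4\le x/(1+x/4)$, and the right side is concave for $x\ge0$. Jensen's inequality over the $N_j$ visited nodes yields
$$Y_j\le\frac{Y_{j+1}}{1+Y_{j+1}/(4\nu_j)},\qquad\text{that is,}\qquad\frac1{Y_j}\ge\frac1{Y_{j+1}}+\frac1{4\nu_j}.$$
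By Cauchy–Schwarz, $1/Y_0\ge H^2/(4\cdot22H)=H/88$.

**The algorithm rarely distinguishes $\mathrm I$ from $\mathrm I^0$.** Fix a set $X$. At an internal node, the difference between the marked and unmarked averages of $y^0(X)$ is an average of $q$ independent, mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\gamma$ with probability at most
$$2e^{-q/(2H^2)}\le2e^{-50\log^2Q}.$$
If this happens at no node, induction from the leaves gives $\mathrm I(X)=\mathrm I^0(X)$.

Fix the algorithm's random bits and run it on $\mathrm I^0$. This determines at most $Q$ query sets and one output path, all independent of the marks. There are at most $K\le Q$ internal nodes. The probability that $\mathrm I$ and $\mathrm I^0$ differ on any of these sets is therefore at most
$$2Q(Q+1)e^{-50\log^2Q}\le\tfrac14.$$
If they agree on all of them, the algorithm returns the same path on $\mathrm I$, and this path has value at most $88/H$.

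Averaging over the random bits shows that some fixed marking has this outcome with probability at least $3/4$. Since the optimum is at least $1/2$, the theorem follows. $\square$
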